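# The excess length of the bipartite traveling-salesman and 2-factor problems in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ red and $N$ blue points, independent and uniform in the unit square, and weight each edge by its Euclidean length. We prove that the shortest alternating tour exceeds twice the optimal assignment, on average, by
$$\sqrt{N/\log N}$$
up to powers of $\log\log N$, and that the same holds for the optimal 2-factor. The excess is therefore much smaller than one monopartite tour, which is the previously known upper bound. The logarithmic exponent is the one used in the numerical fit of Capelli, Caracciolo, Di Gioacchino and Malatesta. The proof compares the excess with the contribution of the shortest length scales to the assignment, and estimates this contribution by deleting and inserting scales.

## I. Introduction

In the bipartite traveling-salesman problem (TSP) a tour must alternate between $N$ red and $N$ blue points. A tour is a 2-factor, and a 2-factor splits into two perfect matchings. The optimal costs of the three problems thus satisfy
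$$E_H\ge E_2\ge 2E_1 .$$
The question studied here is how much is lost in these inequalities for random points in the plane.

When an edge costs the $p$-th power of its length, three groups of results are relevant.

i) For $p=1$ in the square, Ajtai, Komlós and Tusnády [1] showed that $E_1$ is of order $\sqrt{N\log N}$. For $p=2$ the leading constant was predicted in [2] and proved in [3]. Armegioiu, Goldman, Grotto and Trevisan [4] recently obtained the leading constant on the torus for every $p\ge1$.

ii) Capelli, Caracciolo, Di Gioacchino and Malatesta [5] observed that in two dimensions $E_H/E_1$ tends to 2. They order the edges of the assignment along a monopartite tour, which for $p=1$ gives $E_H-2E_1=O(\sqrt N)$. Goldman and Trevisan [6] used this construction to prove limit theorems in higher dimensions.

iii) For monopartite problems with $p=1$, Frieze and Pegden [7] proved that the tour is separated at leading order from the 2-factor and from twice the matching. In the plane these gaps are of order $\sqrt N$.

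From ii) and iii) one might expect a bipartite excess of order $\sqrt N$. However, the data for $p=1$ are fitted in [5] by
$$\sqrt{N\log N}\,\left(a_1+\frac{a_2}{\log N}+\frac{a_3}{\log^2N}\right),$$
which has no such term. The values of $a_1$ are compatible, while $a_2=1.32(1)$, $1.31(1)$ and $1.17(2)$ for the tour, the 2-factor and the doubled assignment. The fit therefore predicts an excess of order $\sqrt{N/\log N}$. We prove this prediction up to iterated logarithms.

**Theorem.** *Let the $2N$ points be independent and uniform in $[0,1]^2$, and let $p=1$. There is an absolute constant $C$ such that, for all sufficiently large $N$,*
$$\frac{\sqrt{N/\log N}}{(\log\log N)^{C}}\le \mathbb E[E_2-2E_1]\le \mathbb E[E_H-2E_1]\le(\log\log N)^{C}\sqrt{N/\log N}.$$

In particular, both $\mathbb EE_H/\mathbb EE_1$ and $\mathbb EE_2/\mathbb EE_1$ equal $2+(\log N)^{-1+o(1)}$. To our knowledge, even the bound $o(\sqrt N)$ on the excess is new. Leading-order asymptotics such as [4] cannot detect a term of this size.

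The mechanism is as follows. Measure lengths in units of the mean spacing. Where the edges of the assignment have length $r$, they are nearly parallel and at distance about $1/r$ from each other. Bending one until it touches the next costs only $r^{-3}$. This is also the cost of the fluctuations of the points at the shortest scales. The total cost $\sqrt{N\log N}$ is spread over about $\log N$ scales, and we show that the shortest ones receive roughly an equal share.

Section II fixes the notation and introduces a Gaussian version of the problem. Section III contains the scaling argument, and Section IV applies it to the optimal assignment. The upper and lower bounds are proved in Sections V and VI.

## II. The model

Let $x_1,\dots,x_N$ be the red points and $y_1,\dots,y_N$ the blue points in $\Omega=[0,1]^2$. The costs $E_1,E_2,E_H$ are the minimal lengths of a perfect matching, a 2-factor and a Hamiltonian cycle of $\mathcal K_{N,N}$. A 2-factor may not use an edge twice.

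Throughout, $N$ is large and $c,C$ are positive absolute constants. We set
$$T=\log N,\qquad n=\lfloor\tfrac12\log_2N\rfloor,\qquad h=10\log_2R,$$
where $R$ is the power of 2 in $[T^8,2T^8)$. Thus $n\approx0.72\,T$, $h\asymp\log\log N$ and $2^h=R^{10}$. The symbol $\varepsilon$ denotes any deterministic error bounded by $h^CT^{-3}$. We use freely the Gaussian concentration, Chernoff, Bernstein and Efron–Stein inequalities [8].

Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $\mathbb R^2$, and let $\|\nu\|_*=\sup_{u\in\mathrm{Lip}}\langle u,\nu\rangle$. By Kantorovich duality,
$$E_1=\sqrt{2N}\,\|\mu\|_*,\qquad \mu=\frac1{\sqrt{2N}}\sum_i(\delta_{y_i}-\delta_{x_i}).$$
A maximizer is called an *optimal potential*. We write $M=\mathbb E\|\mu\|_*$. The theorem of [1], in the averaged form found in [9], says that $M\asymp\sqrt T$.

Let $\rho(a,b)=(1-|a|)_+(1-|b|)_+$, $\rho_s=s^{-2}\rho(\cdot/s)$ and $u_s=u*\rho_s$. If $u\in\mathrm{Lip}$, then $u_s\in\mathrm{Lip}$, $|u-u_s|\le s$, and $\nabla u_s$ is $C/s$-Lipschitz. *Dilating by $B$* replaces $u$ by $Bu(\cdot/B)$. *Microscopic units* are obtained by dilating by $\sqrt N$.

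Cut each dyadic square of side $2^{-j}$ into a left and a right half, and each half into two squares. To each of the three rectangles $I$ that has been cut, attach the Haar function $f_I$, equal to $\pm|I|^{-1/2}$ on its two halves. We call $j$ its *level*. Summing over level $j$, put
$$\mu_j=\sum_I\langle f_I,\mu\rangle f_I,\qquad \eta_j=\sum_Ig_If_I,$$
with independent standard Gaussians $g_I$. In both cases the coefficients are centered and orthonormal. We write $\nu_{a,b}=\sum_{a\le j<b}\nu_j$ and
$$F_k=\mathbb E\|\eta_{0,k}\|_* .$$
By Jensen's inequality, adding independent centered levels increases the mean of any convex functional. In particular $F_k$ is nondecreasing.

**Lemma 1.** *Let $\nu$ be $\mu$ or $\eta$.*

*(a) $\mathbb E\|\nu_{a,k}\|_{L^1}\le2^k$ and $\mathbb E\|\nu_j\|_*\le C$.*

*(b) If $2^{-j}\le s\le1$, then $\mathbb E\sup_{u\in \mathrm{Lip}}\langle u_s,\nu_j\rangle\le C2^{-j}/s$.*

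*(c) There is a coupling with $\mathbb E\|\mu_j-\eta_j\|_*\le C2^{j-n}$ for $j\le n$.*

*Proof.* Part (a) follows from orthonormality and from $|\langle u,f_I\rangle|\le C4^{-j}$ for $u\in\mathrm{Lip}$.

For (b), each $f_I$ is the divergence of a field supported in $I$ and bounded by 1. Summing these fields gives $\nu_j=\operatorname{div}J$, and orthonormality gives $\mathbb E|J*\rho_s(x)|^2\le C4^{-j}s^{-2}$. Now use $\langle u_s,\nu_j\rangle\le\|J*\rho_s\|_{L^1}$.

For (c) we use the dyadic quantile coupling of [10] on each color. Given the number $n_I$ of points in $I$, the difference between the counts in its halves is a sum of $n_I$ random signs. By the $L^1$ Berry–Esseen bound, it can be coupled to $\sqrt{n_I}\,g$, with a fresh Gaussian $g$, at mean distance at most $C$. Also $\mathbb E|\sqrt{n_I}-\sqrt{N|I|}|\le1$. Combining the colors gives $\mathbb E|\langle f_I,\mu\rangle-g_I|\le C2^{j-n}$. We conclude as in (a). ∎

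The conditional mean of $\mu$, given the counts in the squares of side $2^{-k}$, is $\mu_{0,k}$. Hence, for $k\le n$ and $2^{-k}\le s\le 1$,
$$M\ge F_k-C2^{k-n},\qquad \mathbb E\sup_{u\in\mathrm{Lip}}\langle u_s,\mu-\eta_{0,k}\rangle\le C2^{k-n}+C2^{-k}/s. \tag{1}$$
Since $\|\mu-\mu_{0,n}\|_*\le C$, we also have $|M-F_n|\le C$. Taking $N=4^k$ shows that $F_k\asymp\sqrt k$.

## III. Scaling argument

Our aim in this section is to estimate the increments of $F_k$. This requires more than its asymptotic behavior.

Let $D$ be the closed unit disk. Let $\mathcal V$ be the class of nonnegative concave functions on $D$ that vanish on $\partial D$. For $V\in\mathcal V$ define
$$G(k,V)=\mathbb E\sup_{u\in\mathrm{Lip}}\Big[\langle u,\eta_{0,k}\rangle+\int_\Omega V(\nabla u)\Big],$$
so that $G(k,0)=F_k$. From now on the letter $p$ denotes a vector of $D$. If $V\le T$, concavity gives
$$V\big(q/(1+\tau)\big)\ge V(p)-\tau T\qquad\text{whenever }|q-p|\le\tau. \tag{2}$$

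### A. Replacing fine levels by a function of the gradient

Let $\zeta$ consist of independent copies of $\eta_{0,m}$ on the unit squares of the plane. A random Lipschitz function $w$ is *admissible for $p$* if it is a measurable function of $\zeta$ commuting with integer translations, $|w|\le R^2$, and $|p+\nabla w|\le1$. Define
$$\mathcal R_mV(p)=\sup_{w\text{ admissible}}\mathbb E\int_\Omega\big[w\zeta+V(p+\nabla w)\big].$$
This is a truncated cell formula of the kind used in stochastic homogenization [11]. The function $\mathcal R_mV$ is concave, and $V\le\mathcal R_mV\le\sup V+F_m$. Stationarity gives $\mathbb E\int_\Omega\nabla w=0$, which forces $\nabla w=0$ when $|p|=1$. Thus $\mathcal R_mV\in\mathcal V$.

**Lemma 2.** *Let $k,m\le T$.*

*(a) If $V\in\mathcal V$ and $V\le T$, then $G(k,\mathcal R_mV)\le G(k+h+m,V)+\varepsilon$.*

*(b) Let $h\le a\le T$, $U=\mathcal R_m0$, and $\xi=\sum_{j<a-h}\sigma_j\eta_j$ with constants $\sigma_j\in[0,2]$. Then*
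$$\mathbb E\|\xi+\eta_{a,a+m}\|_*\le\mathbb E\sup_{u\in\mathrm{Lip}}\Big[\langle u,\xi\rangle+\int_\Omega U(\nabla u)\Big]+\varepsilon .$$

*Proof.* (a) Condition on $\eta_{0,k}$ and fix $u\in\mathrm{Lip}$. Replace $u$ by $u_s$, with $s=2^{-k}/R$. This lowers the pairing by at most $s\|\eta_{0,k}\|_{L^1}$. By concavity it lowers $\int\mathcal R_mV(\nabla u)$ by at most $CsT$.

Dilate by $B=2^{k+h}$, and call the resulting function $\bar u$. The pairing with $\eta_{k+h,k+h+m}$ becomes $B^{-2}$ times the pairing with $\zeta$ on $[0,B]^2$. Use the partition of unity $\chi_z=\rho((\cdot-z)/R^3)$, $z\in R^3\mathbb Z^2$. Among the values of $\nabla\bar u$ on the support of $\chi_z$, choose $p_z$ maximizing $\mathcal R_mV$ within $1/R$. Choose $w_z$ admissible for $p_z$ and optimal within $1/R$. The function $\phi=\bar u+\sum_z\chi_zw_z$ satisfies
$$\Big|\nabla\phi-\sum_z\chi_z(p_z+\nabla w_z)\Big|\le\tau:=C/R .$$
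Hence $\phi/(1+\tau)\in\mathrm{Lip}$. By (2) and concavity,
$$V(\nabla\phi/(1+\tau))\ge\sum_z\chi_zV(p_z+\nabla w_z)-\tau T.$$

On each unit square, freeze the $\chi_z$ at their mean values. This changes $\sum\chi_zw_z$ by a $C/R$-Lipschitz function, so the total error is $O(T/R)$ per square. The pairing of $\bar u$ with $\zeta$ has mean zero. By stationarity, the fine pairing and the $V$-term together therefore have mean at least $\int_\Omega\mathcal R_mV(\nabla u_s)-\varepsilon$.

In the original units, the pairing with $\eta_{0,k}$ has lost at most a further $\tau\|\eta_{0,k}\|_*+R^2B^{-1}\|\eta_{0,k}\|_{L^1}$. All the losses have mean at most $\varepsilon$. Adding the $h$ missing levels only increases the mean supremum.

(b) Dilate by $B=2^a$, and put $\sigma=R^2$, $b=R^3$, $\chi=\rho_b$. The integer translates of $\chi$ sum to 1. We first show that, with $\theta=(1+C/R)^{-1}$,
$$\mathbb E\sup_{\phi\in\mathrm{Lip}}\Big[\langle\chi(\phi-\phi_\sigma),\zeta\rangle-\int_{[0,1]^2}U(\theta\nabla\phi_b)\Big]\le\varepsilon. \tag{3}$$

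Cover the functions of $\mathrm{Lip}$ vanishing at 0 by $\exp(Cb^2/R^2)$ balls of radius $R$, for the uniform norm on $[-3b,3b]^2$. For the ball with center $u\in\mathrm{Lip}$, let $Z(u)$ be the maximum of the pairing in (3). Let $\phi^z$ be a measurably chosen maximizer for the noise $\zeta(\cdot+z)$, and set
$$w(x)=\sum_{z\in\mathbb Z^2}\big[\chi(\phi^z-\phi^z_\sigma)\big](x-z).$$
This function commutes with integer translations, $|w|\le R^2$, and $\mathbb E\int_{[0,1]^2}w\zeta=\mathbb EZ(u)$.

On the support of $\chi$ we have $\nabla\phi^z_\sigma=\nabla u_\sigma+O(1/R)$. Replacing a Riemann sum by its integral, we get
$$\nabla w(x)=\sum_z(\chi\nabla\phi^z)(x-z)-\int\chi\nabla u_\sigma+O(1/R).$$
For $\phi$ in the ball and $x'\in[0,1]^2$, an integration by parts gives $\nabla\phi_b(x')=\int\chi\nabla u_\sigma+O(1/R)$. Thus $\theta w$ is admissible for $\theta\nabla\phi_b(x')$, and
$$\theta\,\mathbb EZ(u)\le U(\theta\nabla\phi_b(x')).$$

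By the Poincaré inequality on unit squares, $Z(u)$ is a supremum of centered Gaussians of variance at most $C/b^2$. Gaussian concentration gives $\mathbb E\max_u(Z(u)-\mathbb EZ(u))\le C/R$. This proves (3).

Now sum the translates of (3) over $[0,B]^2$ and divide by $B^2$. The translates meeting the boundary contribute $O(Tb/B)$. The omitted pairing with $\phi_\sigma$ contributes $O(R^{-2})$ by Lemma 1(b). Finally, in the original units, replacing $\phi$ by $u=\theta\phi_{b/B}$ changes the pairing with $\xi$ by at most $(b/B)\|\xi\|_{L^1}+(C/R)\|\xi\|_*$. This has mean at most $\varepsilon$. ∎

### B. The gain from new levels

The next lemma is an affine-invariant form of the stopped-martingale construction behind the lower bound of [1]. Matrices are symmetric and positive semidefinite throughout.

**Lemma 3.** *Let $V\in\mathcal V$, $V\le T/2$, and $1\le\Lambda\le h^5$. There are $V^\Lambda\in\mathcal V$ and an integer $H\le C\Lambda^2h$ with the following properties.*

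*(a) $G(k,V^\Lambda)\le G(k+H,V)+\varepsilon$ for $k\le0.9T$.*

*(b) If $\Phi$ is affine and $V\ge\Phi$ on an ellipse $p+AD\subset D$, then*
$$V^\Lambda(p)\ge\Phi(p)+\Lambda\sqrt{\det A}-\varepsilon .$$

*Proof.* Take $V^\Lambda=\mathcal R_h^KV$ with $K=\lceil C\Lambda^2\rceil\ge4$. Part (a) follows from Lemma 2(a), with $H=2hK$. If $A$ has an eigenvalue below $1/R$, then (b) follows from $V^\Lambda\ge V$. Assume it has none.

Put $A'=A/\sqrt K$, let $t$ be a quarter of its smallest eigenvalue, and let $f(x)=(t-|A'x|)_+$. The unit square contains at least $ct^{-2}\det A'$ translates $f_i$ with disjoint supports. Each has norm $\|f\|_2\asymp t^2/\sqrt{\det A'}$.

The projection of $f_i$ on the constants has squared norm at most $(\pi/16)\|f\|_2^2$. Its projection on the levels $\ge h$ has norm at most $C2^{-h}t^{-1}\|f\|_2$. So $\mathbb E|\langle f_i,\zeta\rangle|\ge c\|f\|_2$ when $m=h$. On every unit square set $w=\sum_i\operatorname{sign}\langle f_i,\zeta\rangle f_i$. Then
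$$\nabla w\in A'D,\qquad\int_\Omega\nabla w=0,\qquad\mathbb E\int_\Omega w\zeta\ge2\gamma,\qquad\gamma:=c\sqrt{\det A/K}.$$

Let $g(q)=\frac14-|A^{-1}(q-p)|^2$. We claim that $\mathcal R_h^iV\ge\Phi+i\gamma g$ on $p+AD$ for $i\le K$. Where $g\le0$ this is clear. If $g(q)>0$, then $q+A'D\subset p+AD$, and induction gives
$$\mathcal R_h^{i+1}V(q)\ge\Phi(q)+i\gamma\,(g(q)-1/K)+2\gamma\ge\Phi(q)+(i+1)\gamma g(q).$$
Taking $i=K$ and $q=p$ proves (b). ∎

### C. The contribution of a band of levels

Among the matrices with determinant 1 and eigenvalues in $[1/R,R]$, fix a $1/R$-net $\mathcal A$ of size at most $R^C$. For each such matrix $A'$ there is then $A\in\mathcal A$ with
$$|Av|\le2|A'v|\ \text{ for all }v,\qquad AD\subset2A'D,\qquad A'D\subset2AD. \tag{4}$$
Let $\kappa_A$ be the uniform probability density on $AD$. The next estimate writes the noise as a divergence, as in [2,3], but in a metric that may depend on the test function.

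**Lemma 4.** *Let $\nu=\eta_{a,b}$, or let $\nu=\mu$ and $t=N^{-1/2}$. Suppose $0\le\log(s/t)\le h^5$ and $\beta:=R^4s\le1/R$. Put $\chi_z=\rho_\beta(\cdot-z)$ and $\Lambda_0=Ch\sqrt{\log(Rs/t)}$. There is a random $Z\ge0$ with $\mathbb EZ\le\varepsilon$ such that*
$$\langle w,\nu\rangle\le Z+\int_{[-\beta,1+\beta]^2}\Big[\Lambda_0\int\chi_z|A_z(\nabla\phi-p_z)|+\langle\chi_zw,\nu-\nu*\kappa_{tA_z}\rangle\Big]dz \tag{5}$$
*for every $\phi\in\mathrm{Lip}$ and every measurable choice $A_z\in\mathcal A$. Here $w=\phi-\phi_s$ and $p_z=\nabla\phi_\beta(z)$.*

*Proof.* Let
$$X(x)=\frac{x}{2\pi}\big[\max(|x|,t)^{-2}-\max(|x|,Rs)^{-2}\big],\qquad J_A=\nu*X(A^{-1}\cdot).$$
Then $\nu*\kappa_{tA}-\nu*\kappa_{RsA}=\operatorname{div}(AJ_A)$. Consequently
$$\langle\chi_zw,\nu\rangle=\langle\chi_zw,\nu-\nu*\kappa_{tA}\rangle+\langle\chi_zw,\nu*\kappa_{RsA}\rangle-\int A\nabla(\chi_zw)\cdot J_A .$$

We have $\|X\|_2^2\le C\log(Rs/t)$ and $\|X\|_\infty\le1/t$. Gaussian or Bernstein tails and a union bound give, at every point,
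$$\mathbb E\big(\max_A|J_A|-\Lambda_0/2\big)_+\le R^{-3},\qquad\mathbb E\max_A|\nu*\kappa_{RsA}|\le Ch/(Rs).$$
All these fields vanish outside a fixed bounded set.

Integrate the identity in $z$, using $|w|\le s$, $|A\nabla w|\le2R$ and $\int|\nabla\chi_z|\,dz\le C/\beta$. Up to an error independent of $\phi$ and $A_z$, of mean at most $\varepsilon$, its last two terms are bounded by $\frac12\Lambda_0\iint\chi_z|A_z\nabla w|$. Finally, Jensen's inequality and $\|\chi_z*\rho_s-\chi_z\|_{L^1}\le Cs/\beta$ give
$$\int\chi_z|A\nabla w|\le2\int\chi_z|A(\nabla\phi-p_z)|+CRs/\beta .\qquad∎$$

**Lemma 5.** *Let $V\in\mathcal V$, $V\le T/2$, $k\le0.9T$ and $\Lambda=Ch^{3/2}$. Then*
$$\mathbb E\sup_{\phi\in\mathrm{Lip}}\Big[\langle\phi,\eta_{0,k}+2\eta_{k+h,k+4h}\rangle+\int_\Omega V(\nabla\phi)\Big]\le G(k,V^\Lambda)+\varepsilon .$$

*Proof.* Apply Lemma 4 with $\nu=\eta_{k+h,k+4h}$, $s=R2^{-k-h}$ and $t=R^{-3}2^{-k-4h}$. The last term in (5) integrates to at most $CRt\|\nu\|_{L^1}$. By Lemma 1, this quantity has mean at most $\varepsilon$, and so do the suprema over $\phi$ of $\langle\phi_s,\nu\rangle$ and $\langle\phi-\phi_\beta,\eta_{0,k}\rangle$.

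It remains to find, for each $z$, a matrix $A\in\mathcal A$ with
$$\int\chi_z\big[V(\nabla\phi)+2\Lambda_0|A(\nabla\phi-p)|\big]\le V^\Lambda(p)+\varepsilon,\qquad p=p_z. \tag{6}$$
Integrating (6), with a boundary error $O(\beta T)$, then proves the lemma with $\phi_\beta$ as competitor.

If $|p|=1$, then $\nabla\phi=p$ almost everywhere on the support of $\chi_z$, and (6) is trivial. Otherwise put $Y=\nabla\phi-p$, which has mean zero under $\chi_z$. Consider
$$\mathcal Z=\Big\{\int\chi_z\,gY:\ 0\le g\le1\Big\}\subset D-p .$$
This is a symmetric compact convex set with support function $v\mapsto\frac12\int\chi_z|v\cdot Y|$. By John's theorem [12], there is a matrix $B$ with $BD\subset\mathcal Z\subset\sqrt2BD$.

Let $v$ be a supergradient of $V$ at $p$. The function $f(y)=V(p)+v\cdot y-V(p+y)$ is convex and nonnegative, and $f(0)=0$. By Jensen's inequality, $f\le\int\chi_zf(Y)$ on $\mathcal Z$. Equivalently,
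$$V(p+y)\ge\int\chi_zV(\nabla\phi)+v\cdot y\qquad(y\in\mathcal Z).$$
Lemma 3(b) now gives $V^\Lambda(p)\ge\int\chi_zV(\nabla\phi)+\Lambda\sqrt{\det B}-\varepsilon$.

Put $B'=B+R^{-1}\mathrm{Id}$ and $A'=\sqrt{\det B'}\,B'^{-1}$. Evaluating the support function on the eigenvectors of $B$ gives
$$\int\chi_z|A'Y|\le C\sqrt{\det B'}\le C\sqrt{\det B}+CR^{-1/2}.$$
Choose $A$ by (4). Since $\Lambda_0\le Ch^{3/2}$, (6) follows when the constant in $\Lambda$ is large enough. ∎

### D. Increments of the cost

**Proposition 6.** *There is an integer $H_0$ with $h^4\le H_0\le Ch^4$ such that, for $T/2\le k\le0.8T$ and $h\le H\le h^{10}$,*
$$F_{k+H}-F_k\le\frac{CH}{\sqrt T},\qquad F_{k+H_0}-F_k\ge\frac{ch}{\sqrt T}.$$

*Proof.* Let $\phi$ be optimal for $\eta_{0,k+H}$, and let $\pi_j=\mathbb E\langle\phi,\eta_j\rangle$. These numbers sum to $F_{k+H}\le C\sqrt T$. They are nonnegative, since deleting a level cannot increase the mean supremum. Hence some window $[i,i+H+h)$ carries at most $CH/\sqrt T$ of the sum.

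Delete this window. The number of finer levels is $m=k-i-h$. The two parts of Lemma 2 give
$$F_{k+H}-CH/\sqrt T\le G(i,\mathcal R_m0)+\varepsilon\le F_{i+h+m}+\varepsilon=F_k+\varepsilon .$$

For the second bound, define $\phi$ and $\pi_j$ using $\eta_{0,k}$. For $0\le i\le k-5h$ put
$$\Delta_i=2\sum_{j=i+h}^{i+4h-1}\pi_j-\sum_{j=i}^{i+5h-1}\pi_j .$$
Since $|\pi_j|\le C$, we have $\sum_i\Delta_i=hF_k+O(h^2)$. So some $\Delta_i$ is at least $ch/\sqrt T$. Let $m=k-i-5h$ and $U=\mathcal R_m0$, so that $U\le C\sqrt T$. Lemmas 2(b), 5, 3(a) and 2(a), in this order, give
$$\begin{aligned}F_k+\Delta_i&=\mathbb E\langle\phi,\eta_{0,i}+2\eta_{i+h,i+4h}+\eta_{i+5h,k}\rangle\\&\le G(i,U^\Lambda)+\varepsilon\le G(i+H',U)+\varepsilon\le F_{k+H'}+\varepsilon,\end{aligned}$$
where $H'\le C\Lambda^2h\le Ch^4$. ∎

## IV. The optimal potential

We now return to the points. We first bound the contribution of the shortest scales by the distance of the smoothed gradient from the unit circle.

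**Lemma 7.** *Let $s=2^{j-n}$ with $2h\le j\le h^5$, and let $\beta=R^4s$. Then*
$$\mathbb E\sup_{\phi\in\mathrm{Lip}}\Big[\langle\phi-\phi_s,\mu\rangle-h^4\int_\Omega(1-|\nabla\phi_\beta|)^{3/4}\Big]\le\varepsilon .$$

*Proof.* We use (5), where now $\Lambda_0\le Ch^{7/2}$. Fix $z$, and put $\delta=1-|p_z|$ and $r=\min(\delta^{-1/4},R)$. Take the first axis along $p_z$, or arbitrarily if $p_z=0$. Choose $A=A_z$ by (4) for $A'=\operatorname{diag}(r,1/r)$.

The function $\gamma=1-\partial_1\phi$ is nonnegative, $\int\chi_z\gamma=\delta$, and $|\partial_2\phi|\le\sqrt{2\gamma}$. Hence
$$\int\chi_z|A(\nabla\phi-p_z)|\le C(r\delta+\sqrt\delta/r)\le Cr^{-3}\le C(\delta^{3/4}+R^{-3}).$$

For the last term of (5), pass to microscopic units, where $t=1$ and $s\ge R^{20}$. Its integral is at most
$$\frac1N\int dz\sum_x\chi_z(x)\,|\phi-\phi*\kappa_A|(x)+O(Rs/\beta+R^2/s),$$
where $x$ runs over all $2N$ points. The two errors come from freezing $\chi_z$ and from the smooth function $\phi_s$.

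If $v\in AD$, then $|v_1|\le2r$ and $|v_2|\le2/r$. The length of $3re_1\pm v$ therefore exceeds its first coordinate by at most $2r^{-3}$. Apply the Lipschitz condition between $x$ and each of $x+v\pm3re_1$. This gives
$$|\phi(x+v)-\phi(x)-v_1|\le2r^{-3}+\int_{-3r}^{3r}\gamma(x+v+\tau e_1)\,d\tau .$$
Averaging over $v$,
$$|\phi-\phi*\kappa_A|(x)\le C\int_{x+7AD}(r^{-3}+r\gamma).$$

Let $q(x')$ be the maximum over $A\in\mathcal A$ of the number of points in $x'+7AD$. These ellipses have area $49\pi$, so $\mathbb E(q(x')-Ch)_+\le R^{-3}$. Replace $\chi_z(x)$ by $\chi_z(x')$ inside the last integral, at a total cost $O(R^2/\beta)$. The sum over $x$ is then at most
$$C\int\chi_z(r^{-3}+r\gamma)\,q\le Chr^{-3}+CR\int\chi_z(q-Ch)_+ .$$
Integrating in $z$ and dividing by $N$ completes the proof. ∎

**Proposition 8.** *Let $\phi$ be an optimal potential, possibly chosen with extra randomness. There is a deterministic scale $\beta$, at least $R^{200}$ in microscopic units, such that $\psi=\phi_\beta$ satisfies, in those units,*
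$$\mathbb E\Big[E_1-\sum_i(\psi(y_i)-\psi(x_i))\Big]\le\frac{Nh^{10}}{\sqrt T}, \tag{7}$$
$$\mathbb E\int_{[0,\sqrt N]^2}(1-|\nabla\psi|)^{3/4}\ge\frac{N}{h^4\sqrt T}. \tag{8}$$

*Proof.* In the original units, put
$$P(s)=M-\mathbb E\langle\phi_s,\mu\rangle,\qquad S(s)=\mathbb E\int_\Omega(1-|\nabla\phi_s|)^{3/4}.$$
For $s$ as in Lemma 7 and $\beta=R^4s$, we have
$$P(s)\le h^4S(\beta)+\varepsilon. \tag{9}$$

If $|p|=1-\delta$, then $D$ contains the ellipse centered at $p$ with radial semiaxis $\delta/4$ and tangential semiaxis $\sqrt\delta/4$. Lemma 3, with $V=0$ and $\Lambda=8h^4$, thus gives $V^\Lambda(p)\ge2h^4\delta^{3/4}-\varepsilon$. Using (1) and Proposition 6, we obtain
$$\mathbb E\langle\phi_\beta,\mu\rangle+2h^4S(\beta)\le G(n-h,V^\Lambda)+\varepsilon\le F_{n-h}+\frac{Ch^9}{\sqrt T}\le M+\frac{Ch^9}{\sqrt T}.$$
Together with (9), this yields
$$P(s)\le\tfrac12P(R^4s)+Ch^9/\sqrt T .$$
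Iterate $h$ times and use $P\le2M$. We find $P(2^{j-n})\le Ch^9/\sqrt T$ for $2h\le j\le h^5/2$.

Now fix $j=H_0+2h$, $s=2^{j-n}$ and $\beta=R^4s$. The left side of (7) is $\sqrt2NP(\beta)$, so (7) holds. By (1) and Proposition 6,
$$P(s)\ge F_{n-h}-F_{n-h-H_0}-\varepsilon\ge ch/\sqrt T .$$
Then (9) gives (8). ∎

The next two sections use microscopic units and the following notation. The *defect* of an edge $(x,y)$ of the optimal assignment, with $x$ red, is
$$d=|y-x|-\psi(y)+\psi(x)\ge0.$$
The sum of the defects is the quantity averaged in (7).

Divide the square into equal boxes $Q$ with side in $[R^{30},2R^{30}]$. Let $p_Q$ be the value of $\nabla\psi$ at the center of $Q$, and put $\delta_Q=1-|p_Q|$. Fix a net of $R^6$ equally spaced unit vectors. Let $e_Q$ be one closest to the direction of $p_Q$, chosen arbitrarily if $p_Q=0$.

Within distance $5R$ of $Q$ we have $|\nabla\psi-p_Q|\le R^{-100}$. Consider an edge with red end in $Q$, length $\ell$ and direction $t$. Integrating $1-t\cdot\nabla\psi\ge0$ along its initial part gives
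$$d\ge\min(\ell,5R)\,\max\big(\delta_Q,\tfrac18|t-e_Q|^2\big)-R^{-10}. \tag{10}$$
We also record that, for a unit vector $e$, polar coordinates give
$$\operatorname{area}\{\ell t:\ |t|=1,\ 0\le\ell\le a,\ \ell|t-e|^2\le b\}\le Ca^{3/2}b^{1/2}. \tag{11}$$

## V. Construction of the tour

**Lemma 9.** *Consider a finite network of directed segments whose union is connected. Suppose that outdegree minus indegree is $2$ at each red point, $-2$ at each blue point, and $0$ elsewhere. Then $E_H$ is at most its total length.*

*Proof.* Decompose the network into $2N$ paths from red to blue points, together with closed walks. Regarded as edges, the paths form alternating cycles, possibly of length two. A closed walk that meets a path can be spliced into it. If paths from different cycles meet, exchanging their final portions merges the cycles. By connectedness, these operations end with a single cycle. Straightening its paths does not increase the length. ∎

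We start from two copies of each assignment edge, directed from red to blue, and make this network connected.

Let $K=C_0h$. Consider the scales $r=1,8,64,\dots$ not exceeding $R$. For each scale and each direction $e$ in the net, tile the plane by *cells* of length $r$ along $e$ and width $K/r$. A vector $\ell t$ is *aligned* if
$$\min(\ell,5r)\,|t-e|^2\le c_0r^{-3}.$$
By (11), we can fix $c_0\le 1/10$ so that the aligned vectors shorter than $5r$ form a set $\Sigma$ of area at most $1/100$.

Call a box *regular* if, for every $e$ and $r$, every cell contained in it has the following two properties.

- It contains between $0.9K$ and $1.1K$ red points.
- The union of $x+\Sigma$ over these red points $x$ contains at most $0.1K$ blue points.

Apply Chernoff's bound to the red points and then, conditionally, to the blue points. A given cell fails with probability at most $Ce^{-cK}$. There are at most $R^C$ cells to check. For $C_0$ large, a box is therefore irregular with probability at most $R^{-20}$.

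In a regular box take $e=e_Q$. A *carrier* of a cell is an aligned assignment edge of length at least $5r$ whose red end lies in the cell. A cell is *good* if it has at least $0.6K$ carriers. Distinct edges have distinct blue ends, so at most $0.1K$ edges from a cell are aligned and shorter than $5r$. A cell that is not good thus has at least $0.2K$ edges that are not aligned. By (10),
$$\text{the edges from such a cell have total defect at least }cKr^{-3}. \tag{12}$$

A red point $z$ is *interior* if it lies in a regular box, at distance at least $10R$ from its boundary. At each scale, its *upstream cell* is the translate by $-2re$ of the cell containing it.

Let $r$ be the largest scale at which the upstream cell is good. Assign $z$ to one copy of a carrier of that cell. There are at most $1.1K$ points for at least $1.2K$ copies. We can therefore arrange that each copy receives at most one point per scale.

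Measure coordinates from the red end of the carrier. The point $z$ has $e$-coordinate between $r$ and $3r$, and transverse coordinate at most $K/r$ in absolute value. Replace the part of the copy between the $e$-coordinates $r/2$ and $4r$ by two segments through $z$. Each has longitudinal extent at least $r/2$ and transverse extent at most $CK/r$. Since $\sqrt{a^2+b^2}\le a+b^2/(2a)$, the added length is at most
$$CK^2r^{-3}.$$
The parts modified at different scales do not overlap.

If no upstream cell is good, join $z$ in both directions to a red point of its upstream cell at scale 1. This costs at most $CK$.

Charge the cost of $z$ to its upstream cell at scale $8r$, or at scale 1 in the last case. That cell is not good, and it is charged by at most $1.1K$ points. The only points left uncharged are those using the largest scale, and each of them costs at most $CK^2R^{-3}$. There are at most $h$ scales, so (12) bounds the total added length by
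$$CK^2h\sum d+CK^2NR^{-3}.$$

Every interior point is now connected to a red point of the same box with a smaller $e$-coordinate. It is therefore connected to a red point that is not interior. The mean number of such points is at most $CNR^{-10}$, using the Cauchy–Schwarz inequality for the irregular boxes.

By the strip construction [13], any $q$ points of the square lie on a closed polygon of length at most $C\sqrt{N(q+1)}$. Add this polygon through the red points that are not interior, and orient it. The network now satisfies Lemma 9. By (7),
$$\mathbb E[E_H-2E_1]\le CNh^{13}/\sqrt T .$$
Dividing by $\sqrt N$ proves the upper bound of the Theorem. ∎

## VI. Lower bound for the 2-factor

We need a single optimal potential under which many assignment edges have no cheap substitute. We obtain it by choosing the potential at random.

### A. A random dual solution

Almost surely the optimal assignment is unique, because the difference between the lengths of two distinct matchings is a nonzero analytic function of distinct points.

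Let $\mathcal P$ be the polytope of functions $\phi$ on the $2N$ points, modulo constants, such that
$$c(x_i,y_j):=|x_i-y_j|-\phi(y_j)+\phi(x_i)\ge0,$$
with equality on the assignment. It is bounded and is parametrized by the values at the red points. By uniqueness, every cycle in this system of difference constraints has positive weight. Hence $\mathcal P$ has positive $(N-1)$-dimensional volume. Choose $\phi$ uniformly in $\mathcal P$, and set
$$\phi^+(y)=\min_i\big[\phi(x_i)+|y-x_i|\big],\qquad\phi^-(x)=\max_j\big[\phi(y_j)-|x-y_j|\big].$$
Both are 1-Lipschitz extensions of $\phi$. We use $\phi=\phi^+$ in Proposition 8, and define
$$g(x,y)=\phi^+(y)-\phi^-(x)-|x-y|.$$

**Lemma 10.** *For $N+1$ points of each color in $[0,\sqrt N]^2$,*
$$\mathbb E[E_2-2E_1]\ge\tfrac12\,\mathbb E\iint g_+(x,y)\,dx\,dy .$$
*The right side refers to $N$ points of each color, and both integrals are over the square.*

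*Proof.* The *margin* of an assignment edge is the smallest value of $c$ on another edge at its red end, plus the corresponding value at its blue end. The excess of a 2-factor over $2E_1$ is the sum of $c$ over its edges. At each vertex it uses an edge outside the assignment. So its excess is at least half the sum of the margins, for every dual solution.

Add a pair $(x,y)$ to a configuration with $N$ points of each color. Suppose that $g(x,y)>0$ on a subset of $\mathcal P$ of positive volume. A dual solution extends, with $c(x,y)=0$, exactly when the new value at $x$ lies in
$$[\phi^-(x),\ \phi^+(y)-|x-y|].$$
The new optimal assignment is therefore the old one together with $(x,y)$. Its polytope is fibered over $\mathcal P$, with fibers of length $g_+$, and the new edge has margin $g$. Under the uniform law on the new polytope, its mean margin is
$$\frac{\int_{\mathcal P}g_+^2}{\int_{\mathcal P}g_+}\ge\frac1{|\mathcal P|}\int_{\mathcal P}g_+ ,$$
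by the Cauchy–Schwarz inequality. Sum over the $(N+1)^2$ pairs of indices. Each pair has density $N^{-2}$. ∎

### B. Isolated edges

Let $(x_0,y_0)$ be an assignment edge of length $\ell$. Let $z_1$ and $z_3$ be its points at distances $\ell/4$ and $3\ell/4$ from $x_0$. Call the edge *$\lambda$-isolated* if
$$|y_j-z_1|-\phi(y_j)+\phi(z_1)\ge\lambda,\qquad|z_3-x_i|-\phi(z_3)+\phi(x_i)\ge\lambda \tag{13}$$
for all other blue points $y_j$ and all other red points $x_i$.

**Lemma 11.** *Suppose $0<\lambda\le\ell$. A $\lambda$-isolated edge at distance at least $\ell$ from the boundary contributes at least $c\lambda^2\ell^3$ to $\iint g_+$. Different edges contribute on disjoint sets.*

*Proof.* The potential has slope 1 along the edge. By (13) and the triangle inequality, $x_0$ is the unique minimizer in $\phi^+(y)$ whenever
$$|y-x_0|+|y-z_3|-\tfrac34\ell<\lambda.$$
The symmetric statement holds for $y_0$ and $\phi^-(x)$.

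Take $x_0=(0,0)$, $y_0=(\ell,0)$ and $b=\sqrt{\lambda\ell}/10$. Both conditions hold for
$$x\in[0.3\ell,0.4\ell]\times[b,1.1b],\qquad y\in[0.6\ell,0.7\ell]\times[b,1.1b].$$
On this set
$$g(x,y)=|y-x_0|+|x-y_0|-\ell-|x-y|\ge\frac{b^2}{\ell}-\frac{(0.1b)^2}{0.4\ell}\ge\frac{b^2}{2\ell}.$$
The integral is thus at least $c\ell b^4$. The sets are disjoint because $y$ determines $x_0$. ∎

It remains to find many isolated edges. Fix
$$\Lambda=h^{15},\qquad\alpha=\Lambda^{-4},\qquad\omega=\alpha^2,\qquad W=h/\omega,\qquad L=\omega^{-4}.$$
Given $e$ and $r$, *scaled coordinates* divide distances along $e$ by $r$ and multiply transverse distances by $r$. They preserve area. Let $Q^+$ be the $R^2$-neighborhood of $Q$.

Call $Q$ *typical* if the following conditions hold for every $e$ in the net and every power of two $r\in[1,R]$, and also with the colors exchanged.

1. $Q$ contains at least $0.9|Q|$ red points.

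2. At most $0.1|Q|$ red points $x\in Q$ have a blue point $x+\ell t$ with $\ell\le\Lambda^{-2}r$ and $\ell|t-e|^2\le\Lambda^5r^{-3}$.

3. At most $\omega|Q|$ red points $x\in Q^+$ have two distinct blue points $x+\ell t$ and $x+\ell't'$ with
$$\ell\le r,\qquad|t-e|\le r^{-2},\qquad\ell'\le Lr,\qquad|t'-t|\le L^{-3}r^{-2}.$$

4. In scaled coordinates, take any window $[i,i+1]\times[jW-2,(j+1)W+2]$ meeting $Q^+$, with $i,j\in\mathbb Z$, and any integer $|l|\le2/\omega$. The union, over the red points $x$ of the window, of the triangles
$$x+\{(a,av):\ 0\le a\le1,\ (l-1)\omega\le v\le(l+2)\omega\}$$
contains at most $C_1h$ blue points.

For $C_1$ large, a box fails to be typical with probability at most $R^{-10}$. Indeed, the counts in conditions 1–3 have means $|Q|$, $O(\Lambda^{-1/2}|Q|)$ and $O(|Q|/L)$; the second estimate uses (11). Each counts points with a property determined within distance $R^2$. Resampling a point changes the count only if its old or new position is within $R^2$ of $Q^+$, and the mean square change is then $O(R^8)$. The Efron–Stein inequality bounds the variance by $CR^8|Q|$. A deviation of $|Q|/R$ therefore has probability $O(R^{-50})$.

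In condition 4, a window contains at most $2W$ red points except with probability $e^{-cW}$. The triangles then have total area at most $3h$, and Chernoff's bound applies to the blue points. A union bound proves the claim.

Call $Q$ *selected* if it is typical, does not touch the boundary of the square, has $\delta_Q\ge T^{-2}$, and the edges with red end in $Q$ have total defect at most $\Lambda\delta_Q^{3/4}|Q|$.

By (7), the boxes violating the last condition contribute at most $Nh^{-5}/\sqrt T$ to $\mathbb E\sum\delta_Q^{3/4}|Q|$. The other discarded boxes contribute $O(NT^{-3/2})$. Hence (8) gives
$$\mathbb E\sum_{Q\text{ selected}}\delta_Q^{3/4}|Q|\ge\frac N{2h^4\sqrt T}. \tag{14}$$

**Lemma 12.** *Let $Q$ be selected. Let $r$ be the power of two in $[3\Lambda\delta_Q^{-1/4},6\Lambda\delta_Q^{-1/4})$, and put $\lambda=\alpha L^{-7}r^{-3}$. At least $\alpha|Q|/2$ edges with red end in $Q$ are $\lambda$-isolated and have length in $[\alpha r,r]$.*

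*Proof.* By condition 1 and Markov's inequality, at least $0.4|Q|$ edges from $Q$ have defect at most $2\Lambda\delta_Q^{3/4}$. By (10), they satisfy
$$\ell\le r\le R,\qquad \ell|t-e_Q|^2\le\Lambda^5r^{-3}.$$
By condition 2, at least $0.3|Q|$ of them have $\ell\ge\Lambda^{-2}r$, and hence $|t-e_Q|\le\Lambda^{7/2}r^{-2}$. By the pigeonhole principle, there are a direction $e$ in the net and a family of at least $\alpha|Q|$ edges with
$$\alpha r\le\ell\le r,\qquad|t-e|\le r^{-2}/10 .$$

We show that at most $C\omega|Q|$ members of this family violate the first inequality in (13). The same bound holds for the second, on exchanging the colors and the signs of $\phi$ and $e$. Since $\omega=\alpha^2$, this proves the lemma.

Suppose that the first inequality fails for $(x_0,y_0)$ and a blue point $y'=x_0+\ell't'$. Since $\phi(z_1)=\phi(x_0)+\ell/4$,
$$\ell'\ge\phi(y')-\phi(x_0)>\frac\ell4+|y'-z_1|-\lambda\ge\ell'+\frac\ell8|t'-t|^2-\lambda .$$
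This has two consequences. First, $|t'-t|\le L^{-3}r^{-2}$. Second, along each subsegment of $[x_0,y']$, the potential increases by at least the length minus $\lambda$. By condition 3, the case $\ell'\le Lr$ accounts for at most $\omega|Q|$ edges. For each remaining edge, choose one such segment with $\ell'>Lr$.

Suppose two of these segments, with directions $t_1,t_2$, cross at a point $z$, and both extend a distance $r$ on each side of it. The Lipschitz condition between $z-rt_1$ and $z+rt_2$ gives $2r-2\lambda\le r|t_1+t_2|$. Thus
$$|t_1-t_2|^2\le8\lambda/r\le L^{-7}r^{-4}. \tag{15}$$

Pass to scaled coordinates. Suppose $x_0$ has abscissa in $[i,i+1)$. Let $Y$ be the height of its segment at abscissa $i+2$, and let $v$ be its slope. Then $|v|\le1$, and $v$ is within $\omega$ of the slope of the assignment edge. Give the edge the label
$$(i,j,l)=\big(i,\ \lfloor Y/W\rfloor,\ \lfloor v/\omega\rfloor\big).$$
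By condition 4, each label occurs at most $C_1h$ times.

Labels $(i,j,l)$ and $(i,j',l')$ cannot both occur if $j<j'\le j+1/\omega$ and $l\ge l'+2$. Indeed, the segments would cross at an abscissa between $i+2$ and $i+2+2W/\omega^2$, with slopes differing by more than $\omega$. Since $W/\omega^2=o(L)$, both would extend far enough on either side, and (15) would be violated.

Fix $i$ and a block of $1/\omega$ consecutive values of $j$. Each value of $j+l$ occurs for at most two labels. The block therefore contains at most $C/\omega$ labels, and at most $Ch/\omega=CW$ edges. It corresponds to a rectangle of area $W/\omega$. The rectangles that occur lie in $Q^+$, so their total area is at most $2|Q|$. The number of edges is thus at most $C\omega|Q|$. ∎

By Lemmas 11 and 12, a selected box contributes at least
$$c\,\alpha|Q|\,\lambda^2(\alpha r)^3\ge h^{-C}\delta_Q^{3/4}|Q|$$
to $\iint g_+$. Lemma 10 and (14) then give, for $N+1$ points of each color,
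$$\mathbb E[E_2-2E_1]\ge Nh^{-C}/\sqrt T .$$
Dividing by $\sqrt N$ proves the lower bound, and completes the proof of the Theorem. ∎

## VII. Conclusions

For uniform points in the square and Euclidean lengths, we have shown that
$$\frac{\mathbb EE_H}{\mathbb EE_1}=2+(\log N)^{-1+o(1)},\qquad\frac{\mathbb EE_2}{\mathbb EE_1}=2+(\log N)^{-1+o(1)} .$$
This determines the exponent of the convergence found in [5], and agrees with the form of the fit used there. The argument needs only the order of magnitude of the assignment cost. It also gives an explicit tour, obtained by bending the edges of the doubled assignment, without solving a monopartite TSP.

Two questions remain open. We have not removed the powers of $\log\log N$, so we do not prove that the excess divided by $\sqrt{N/\log N}$ has a limit. We also give no lower bound on $\mathbb E[E_H-E_2]$, a difference that the fitted coefficients $a_2$ of [5] do not resolve.
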